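\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\ran}{ran}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Superalgebraic convergence of the greedy rank-one method for Poisson
problems with separable data on products of three domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Poisson equation with homogeneous Dirichlet conditions on a
Cartesian product of bounded domains, such as a long rectangular duct. The pure
greedy method, or Proper Generalized Decomposition, adds one elementary tensor
at a time and never revises it. We prove that, for three factors and a
right-hand side which is a finite sum of products of $L^2$ functions, its
energy error after $m$ steps is $O(m^{-c\ln m/\ln\ln m})$. After a natural
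normalisation, the constants are independent of the domains, their length and
any tensor-product discretisation. For three factors and an arbitrary $L^2$
right-hand side, the method converges faster than every power of $m$ if and
only if the best $m$-term approximations do. Exact rank-one minimisation is not
required: finitely many alternating least squares sweeps suffice, with an
explicit starting guess and stopping criterion.

For $d\geq4$ factors our bound for the pure method is only algebraic. If one
update sweep over all terms follows each enrichment, we prove the rate
$\exp(-cm^{1/(2d)})$ for separable data and every $d\geq2$.
\end{abstract}

\section{Introduction}

This paper is concerned with the Poisson equation on a product domain
$\omega_1\times\dots\times\omega_d$. A typical example is a long cylinder
$(-\ell,\ell)\times\omega$ whose cross section $\omega$ may itself be a
product. If the right-hand side is \emph{separable}, i.e., a finite sum of
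products, exponential sums give $m$-term approximations of the solution with
error $O(\exp(-c\sqrt m))$; see \cite{Gra,BH,DDGS}. Chipot, Hackbusch, Sauter
and Veit \cite{CHSV} compared this construction, for two factors, with a greedy
method which computes one term after another by alternating least squares
(ALS). They observed a fast initial decay of the greedy error, followed by a
slowdown. They pointed out that the theory of the method is incomplete and its
stopping criterion heuristic, and they proposed products of more factors as a
next step. This raises the question whether the greedy method is limited to
some algebraic order of convergence. We show that for two and three factors it
is not.

Method A below is this pure greedy iteration, known as the Proper Generalized
Decomposition (PGD) \cite{AMCK}. Le Bris, Leli\`evre and Maday \cite{LLM}
proved its convergence when every term is a global minimiser. Following
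\cite{DT}, they obtained the rate $m^{-1/6}$ for solutions with an absolutely
summable expansion; see also \cite{FS}. Arguments valid for all dictionaries
raise the exponent to $0.182\ldots$ and no further, even for a target with only
two terms \cite{KS}. In finite dimensions the convergence is geometric, with a
bound that depends on the discretisation \cite{CEL}. For symmetric Lyapunov
equations, which have two factors, the formulas in \cite{KrS,BR} show that the
rank of the residual does not grow. They have no counterpart for three factors,
and there we know of no earlier superalgebraic bound for general separable
data.

Our main result, Theorem \ref{thm:A}, bounds the error of Method A for $d\leq3$
in terms of any low-rank approximation of the solution or of the right-hand
side $F\in L^2$. For separable $F$ it gives
\begin{equation}\label{eq:intro}
 \|\nabla(u-u_m)\|_{L^2}\leq
 C\exp\Bigl(-c\,\frac{(\ln m)^2}{\ln\ln m}\Bigr)\,
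 \lambda^{-1/2}\|F\|_{L^2}\qquad(m\geq3),
\end{equation}
where $\lambda$ is the first Dirichlet eigenvalue. No smoothness is assumed.
The result covers, for instance, $-\Delta u=1$ in a box of any length, whose
solution has edge singularities. It holds for exact rank-one minimisation. It
also holds for ALS, provided that the starting guess is comparable to one
computed from singular value decompositions and that the $m$-th inner iteration
is run to relative tolerance $1/m$.

The proof controls the multilinear rank of the error. We apply exponential
weights, in the manner of Combes and Thomas \cite{CT} and Davies \cite{Dav}, to
the polynomial degree in a Krylov space. (Rank bounds for the solution itself
were derived from polynomial approximation in \cite{KU}.) Up to logarithms, the
first $\mu$ steps spread the error over only $\sqrt\mu$ degrees. For the exact
greedy method, all later steps together move only a fraction $1/\mu$ of the
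remaining energy beyond these degrees. A tensor of order three and multilinear
rank $\sqrt\mu$ is reduced in about $\mu$ steps. Thus a logarithmic increase in
the number of steps gains a power of $\mu$, and this can be repeated.

Method B follows each enrichment by one sweep in which all factors of one
direction are recomputed together. Such updates are common \cite{BM,FN}, and
convergence with exact enrichment steps is proved in \cite{FN}. The same
weighted estimate gives the rate $\exp(-cm^{1/(2d)})$ for separable data and
every $d$ (Theorem \ref{thm:B}). Neither method uses the rank truncations on
which the near-optimal solvers of \cite{BD} rely.

Section \ref{sec:set} fixes the notation. Section \ref{sec:aux} contains the
starting guess and the weighted estimates. The two methods are defined and
analysed in Section \ref{sec:num}, and Section \ref{sec:con} describes what
remains open.

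\section{Setting}\label{sec:set}

Let $d\geq2$ and let $\omega_1,\dots,\omega_d$ be bounded open sets of
arbitrary dimensions. Thus $d$ counts the factors of
$\Omega=\omega_1\times\dots\times\omega_d$. For $0\neq F\in L^2(\Omega)$ let
$u\in V:=H_0^1(\Omega)$ solve $-\Delta u=F$.

Put $H_i=L^2(\omega_i)$ and $V_i=H_0^1(\omega_i)$, and let $A_i$ be the
positive Dirichlet Laplacian on $\omega_i$. An operator on $H_i$ is identified
with its action on the $i$-th factor of $H_1\otimes\dots\otimes H_d$. The
problem becomes
\[
 Lu=F,\qquad L=A_1+\dots+A_d .
\]
We write $(\cdot,\cdot)$ and $|\cdot|$ for $L^2$ scalar products and norms, and
\[
 a(x,y)=(L^{1/2}x,L^{1/2}y),\qquad \|x\|=a(x,x)^{1/2}=|\nabla x| .
\]
We only use that each $A_i$ is self-adjoint and positive definite with compact
inverse, and that $V_i=D(A_i^{1/2})$. The estimates therefore also apply, with
the same constants, to tensor-product finite element or finite difference
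discretisations, with $u$ the discrete solution.

With $\lambda$ the smallest eigenvalue of $L$, errors are measured relative to
\[
 E_*:=\lambda^{-1/2}|F|\geq\|u\| .
\]
For $\omega_1=(-\ell,\ell)$ and $F=1\otimes f$, as in \cite{CHSV}, both sides
are of order $\sqrt\ell$ as $\ell\to\infty$.

An \emph{elementary tensor} is a product $z=p_1\otimes\dots\otimes p_d$ with
$p_i\in V_i$. It satisfies
\begin{equation}\label{eq:elem}
 \|z\|^2=\sum_{i=1}^d|A_i^{1/2}p_i|^2\prod_{j\neq i}|p_j|^2 .
\end{equation}
Define the seminorm
\[
 \Gamma(x)=\sup\{a(x,z)/\|z\|:\ z\neq0\text{ elementary}\}\leq\|x\| .
\]
A best rank-one approximation of $x$ has energy norm $\Gamma(x)$.

Both methods consist of $a$-orthogonal projections onto spaces
$V_i\otimes\mathcal Q$, where $\mathcal Q$ is spanned by finitely many
elementary tensors in the directions $j\neq i$. Choose an $L^2$-orthonormal
basis $(q_l)$ of $\mathcal Q$ which diagonalises the form of $L-A_i$, with
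diagonal entries $t_l>0$. The projection of $x\in D(L)$ is then
\begin{equation}\label{eq:proj}
 \sum_l p_l\otimes q_l,\qquad (A_i+t_l)p_l=\int (Lx)\,q_l ,
\end{equation}
where the integral is over all variables except the $i$-th. In particular
$p_l\in D(A_i)$.

For an accuracy $0<\eps\leq1/2$ we set
\[
 K=\lceil2\log_2(1/\eps)\rceil\geq2,\qquad\text{so that}\qquad
 \exp(-K)\leq2^{-K}\leq\eps^2 .
\]
An integer $r\geq1$ is called \emph{$\eps$-admissible} if there are subspaces
$U_i\subset H_i$ of dimension at most $r$ and a tensor
$v\in U_1\otimes\dots\otimes U_d$ such that
\begin{equation}\label{eq:adm}
 v\in V\text{ and }\|u-v\|\leq\eps E_*,\qquad\text{or}\qquad
 |F-v|\leq\eps|F| .
\end{equation}
If $F$ is a sum of $r$ products of $L^2$ functions, then $r$ is
$\eps$-admissible for every $\eps$.

The methods contain a parameter $\vartheta\in(0,1]$. Unless stated otherwise,
$C$ and $c$ are positive constants which depend only on $d$ and $\vartheta$.
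All constructions are compatible with scaling the operators $A_i$ by a common
factor and with scaling $F$. In all lemmas and proofs we therefore assume
\[
 \lambda=|F|=E_*=1 .
\]
Then $L\geq I$ and $|x|\leq\|x\|$.

\section{Auxiliary Estimates}\label{sec:aux}

Throughout this section $\eps$ is fixed. We denote by $\chi^{(i)}$ the spectral
projector of $A_i$ for $[0,2^K]$, which has finite rank. For an integer
$N\geq1$ and $\rho\geq0$, we call $e\in D(L)$ \emph{$(N,\rho)$-concentrated} if
for every $i$ there is a subspace $X^{(i)}\subset\ran\chi^{(i)}$ of dimension
at most $N$ whose $L^2$-orthogonal projector $P^{(i)}$ satisfies
\[
 \|(I-P^{(i)})e\|\leq\rho .
\]

\subsection{A starting guess for the inner iteration}

For an $L^2$ tensor $T$ we define $\nu(T)$ by nested singular value
decompositions, as in \cite{BLW}. If $T$ has order one, let $\nu(T)=|T|$.
Otherwise fix a singular value decomposition with respect to the first factor,
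\begin{equation}\label{eq:svd}
 T=\sum_j\phi_j\otimes M_j,\qquad |M_1|\geq|M_2|\geq\dots,
\end{equation}
with orthonormal $\phi_j$ and mutually orthogonal $M_j$, and let
$\nu(T)=\max_j\nu(M_j)$. For order two this is the largest singular value.
Following the maximising indices gives unit vectors $\psi_i$ with
$(T,\psi_1\otimes\dots\otimes\psi_d)=\nu(T)\leq|T|$.

For $\tau\in\{2^k\lambda:k=0,1,\dots\}$ and $e\in D(L)$ put
\[
 S_\tau=\prod_{i=1}^d(I+A_i/\tau)^{-1/2},\qquad
 T_\tau=\tau^{-1/2}S_\tau L,\qquad \gamma(e)=\max_\tau\nu(T_\tau e).
\]
If $e\neq0$, then $\gamma(e)>0$. Only finitely many $\tau$ have to be examined,
because $|T_\tau e|\leq\tau^{-1/2}|Le|$.

Consider a common eigenvector of the $A_i$ with eigenvalues $s_i$, and let
$s=\sum_is_i$. Since $s/\tau\leq\prod_i(1+s_i/\tau)\leq\exp(s/\tau)$, the
corresponding eigenvalue of $\tau^{-1}S_\tau^2L$ satisfies
\begin{equation}\label{eq:kappa}
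 \kappa_\tau:=\frac{s/\tau}{\prod_i(1+s_i/\tau)}\leq1,\qquad
 \kappa_\tau\geq\tfrac14\quad\text{if }\tau/2<s\leq\tau .
\end{equation}
Hence $|T_\tau x|\leq\|x\|$ and $\|S_\tau x\|\leq\sqrt\tau\,|x|$. For the
maximising $\tau$ and $\psi_i$, the elementary tensor
\begin{equation}\label{eq:guess}
 z^0=S_\tau(\psi_1\otimes\dots\otimes\psi_d)\qquad\text{satisfies}\qquad
 a(e,z^0)=\sqrt\tau\,\gamma(e)\geq\gamma(e)\|z^0\| .
\end{equation}
In particular $\gamma\leq\Gamma$. The construction uses only the residual $Le$.
If the residual is separable, it requires finitely many solves with the
operators $I+A_i/\tau$ and singular value decompositions of finite matrices.

The next lemma shows that this guess is effective for concentrated errors. Its
second part adapts the familiar approximation of the spectral norm of a
third-order tensor by that of its slices; compare \cite{HLZ}.

\begin{lemma}\label{lem:gain}
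If $e$ is $(N,\rho)$-concentrated, then
\begin{equation}\label{eq:gain}
 \|e\|^2\leq CK\bigl(N^{d-1}\gamma(e)^2+\rho^2\bigr).
\end{equation}
If in addition $d=3$, then
\begin{equation}\label{eq:Gamma}
 \Gamma(e)^2\leq C\bigl(N\gamma(e)^2+\rho^2/N\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $n=2N$ and fix $\tau$. Let $Q_i$ be the orthogonal projector onto
$(I+A_i/\tau)^{-1/2}(X^{(i)}+A_iX^{(i)})$. It has rank at most $n$ and leaves
$T_\tau P^{(i)}e$ unchanged. Therefore
\begin{equation}\label{eq:Q}
 |(I-Q_i)T_\tau e|\leq|T_\tau(I-P^{(i)})e|\leq\rho .
\end{equation}
We claim that every tensor $T$ of order $d$ satisfies, for any orthogonal
projectors $Q_i$ of rank at most $n$,
\begin{equation}\label{eq:nested}
 |T|^2\leq n^{d-1}\nu(T)^2+\sum_{i<d}|(I-Q_i)T|^2 .
\end{equation}
For order one this is the definition of $\nu$. In general, the optimality of
the truncated decomposition \eqref{eq:svd} gives
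\begin{equation}\label{eq:EY}
 \sum_{j>n}|M_j|^2\leq|(I-Q_1)T|^2 .
\end{equation}
Adding the claim for the tensors $M_1,\dots,M_n$ of order $d-1$ proves
\eqref{eq:nested} by induction.

Next, $\|(I-\chi^{(i)})e\|=\|(I-\chi^{(i)})(I-P^{(i)})e\|\leq\rho$. If all
$s_i\leq2^K$, then $1\leq s\leq2^{K+d}$. So \eqref{eq:kappa} yields
\[
 \|e\|^2\leq4\sum_{k=0}^{K+d}|T_{2^k}e|^2+d\rho^2 .
\]
Together with \eqref{eq:Q} and \eqref{eq:nested} this proves \eqref{eq:gain}.

Let $d=3$, decompose $T=T_\tau e$ as in \eqref{eq:svd}, and let
$q=q_2\otimes q_3$ with $|q|=1$. Then $|(M_j,q)|\leq\nu(M_j)\leq\gamma(e)$.
Bessel's inequality, \eqref{eq:EY} and \eqref{eq:Q} give
\[
 \sum_{j>2n}(M_j,q)^2\leq|M_{2n+1}|^2\leq\rho^2/n .
\]
Thus $(T_\tau e,q_1\otimes q)^2\leq2n\gamma(e)^2+\rho^2/n$ for all $\tau$ and
all unit vectors $q_1$.

Finally, let $z\neq0$ be elementary, let $s_i=|A_i^{1/2}p_i|^2/|p_i|^2$ be the
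Rayleigh quotients of its factors, and let $s=\sum_is_i=\|z\|^2/|z|^2\geq1$.
Choose $\tau\in[s,2s)$. Then $S_\tau^{-1}z$ is a product of $L^2$ functions,
and
\[
 \tau|S_\tau^{-1}z|^2=\tau|z|^2\prod_i(1+s_i/\tau)\leq6\|z\|^2 .
\]
Since $a(e,z)=\sqrt\tau\,(T_\tau e,S_\tau^{-1}z)$, we obtain \eqref{eq:Gamma}.
\end{proof}

\subsection{Exponential weights on Krylov spaces}\label{sec:weights}

Let $r$ be $\eps$-admissible, with $U_i$ and $v$ as in \eqref{eq:adm}. Fix a
direction $i$ and an integer $\mu\geq1$, and put
\[
 A=A_i,\qquad\chi=\chi^{(i)},\qquad
 \theta=\frac1{8\sqrt\mu},\qquad n=\lceil K/\theta\rceil,\qquad
 N_\mu=\lceil18rK^2\sqrt\mu\,\rceil .
\]
The objects constructed now are used in the analysis only.

Let $\chi_0$ be the spectral projector of $A$ for $[0,1]$, and $\chi_k$ the one
for $(2^{k-1},2^k]$, $1\leq k\leq K$. Let $P_j$ be the orthogonal projector
onto
\[
 X_j=\operatorname{span}\{A^l\chi_kx:\ x\in U_i,\ 0\leq k\leq K,\
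 0\leq l\leq j\}\subset\ran\chi .
\]
Each $X_j$ is invariant under every $\chi_k$, so $P_j$ commutes with $\chi_k$.
The projector $P:=P_{n-1}$ has rank at most $r(K+1)n\leq N_\mu$. We decompose
$\chi$ into the mutually orthogonal projectors
\[
 \Pi_0=P_0,\qquad\Pi_j=P_j-P_{j-1}\quad(1\leq j<n),\qquad\Pi_n=\chi-P .
\]
Since $AX_j\subset X_{j+1}$ and $A$ is symmetric,
\begin{equation}\label{eq:tri}
 \Pi_jA\Pi_l=0\qquad\text{for }|j-l|\geq2 .
\end{equation}
The weight is the self-adjoint operator
\[
 W=\sum_{j=0}^n(1+\theta)^{j-n}\Pi_j+(I-\chi).
\]
It satisfies $0\leq W\leq I$, maps $V_i$ into itself and commutes with the
$\chi_k$. On $X_0$ it is multiplication by
$(1+\theta)^{-n}\leq2^{-\theta n}\leq\eps^2$, and $(I-P)W=I-P$.

Let $\bar L$ be obtained from $L$ by replacing $A$ with
$\sum_k2^k\chi_k+A(I-\chi)$. Because $L\geq I$, we have $L\leq\bar L\leq2L$.
The operators $W$ and $P$ commute with $\bar L$. Hence, for $x\in V$,
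\begin{equation}\label{eq:stable}
\begin{gathered}
 \sum_{k=0}^K2^k|\chi_kx|^2\leq2\|x\|^2,\qquad\|Wx\|\leq\sqrt2\,\|x\|,\\
 \|(I-P)x\|\leq\sqrt2\,\min\{\|x\|,\|Wx\|\}.
\end{gathered}
\end{equation}

The weight is almost symmetric with respect to $a$. We need two bounds for the
defect
\[
 b(x,y):=a(Wx,y)-a(x,Wy).
\]
The second one involves only the rank-one seminorm of $x$.

\begin{lemma}\label{lem:comm}
For $x,y\in V$ we have
\begin{equation}\label{eq:b1}
 |b(x,y)|\leq4\theta\,\|Wx\|\,\|y\| .
\end{equation}
If $y$ is elementary, then also
\begin{equation}\label{eq:b2}
 |b(x,y)|\leq15\theta\sqrt K\,\Gamma(x)\,\|y\| .
\end{equation}
\end{lemma}

\begin{proof}
The weight commutes with $L-A$ and is the identity on $\ran(I-\chi)$. Hence
$b(x,y)=((AW-WA)\chi x,y)$. By \eqref{eq:tri} this equals $(GWx,y)$, where
\[
 G=-\theta J+\frac{\theta}{1+\theta}J^*,\qquad
 J=\sum_{j=0}^{n-1}\Pi_{j+1}A\Pi_j .
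\]
The operator $J$ commutes with the $\chi_k$. Its summands act on mutually
orthogonal spaces and have mutually orthogonal ranges. So $J\chi_k$ has $L^2$
operator norm at most $2^k$, and $G\chi_k$ has norm at most $2\theta\,2^k$.
Thus
\[
 |b(x,y)|\leq2\theta\sum_{k=0}^K2^k|\chi_kWx|\,|\chi_ky| ,
\]
and \eqref{eq:b1} follows from \eqref{eq:stable}.

Let $y$ be elementary. Then $b(x,y)=\sum_k(x,h_k)$ with $h_k=WG^*\chi_ky$. Each
$h_k$ is elementary, lies in $\ran\chi_k$ and satisfies
$|h_k|\leq2\theta\,2^k|\chi_ky|$. The heat semigroup
$\exp(-tL)=\prod_j\exp(-tA_j)$ preserves elementary tensors. On $\ran\chi_k$ we
have $L\geq2^{k-1}$, and $\sqrt s\exp(-ts)\leq t^{-1/2}\exp(-ts/2)$ for
$s,t>0$. Consequently
\begin{align*}
 |(x,h_k)|=|a(x,L^{-1}h_k)|
 &\leq\Gamma(x)\int_0^\infty\|\exp(-tL)h_k\|\,dt\\
 &\leq\Gamma(x)\,|h_k|\int_0^\infty t^{-1/2}\exp(-2^{k-2}t)\,dt
 \leq4\sqrt\pi\,\theta\,\Gamma(x)\,2^{k/2}|\chi_ky| .
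\end{align*}
By \eqref{eq:stable},
$\sum_k2^{k/2}|\chi_ky|\leq\sqrt{2(K+1)}\,\|y\|\leq2\sqrt K\,\|y\|$.
This proves \eqref{eq:b2}.
\end{proof}

\begin{lemma}\label{lem:proj}
We have $\|Wu\|\leq5\eps$. Furthermore, let $z$ be the $a$-orthogonal
projection of $e\in V$ onto a space $V_i\otimes\mathcal Q$ as in Section
\ref{sec:set}, and put $Z=\|W(e-z)\|^2+\frac12\|Wz\|^2$. Then
\begin{equation}\label{eq:Z1}
 Z\leq(1+1/\mu)\,\|We\|^2 .
\end{equation}
If $\mathcal Q$ is spanned by a single elementary tensor, then also
\begin{equation}\label{eq:Z2}
 Z\leq\|We\|^2+\frac{CK}{\mu}\,\Gamma(e)^2 .
\end{equation}
\end{lemma}

\begin{proof}
First, $\|W(I-\chi)u\|=\|(I-\chi)u\|\leq2^{-K/2}|F|\leq\eps$. Since
$\chi U_i\subset X_0$, the weight multiplies $\chi v$ by a number not exceeding
$\eps^2$. In the first case of \eqref{eq:adm} we have $\|v\|\leq2$, so
$\|W\chi u\|\leq2\eps^2+\sqrt2\,\eps\leq4\eps$. In the second case
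$|W\chi F|\leq2\eps^2+\eps\leq2\eps$. Then \eqref{eq:b1} and $4\theta\leq1/2$
give
\[
 \|W\chi u\|^2=(W\chi F,W\chi u)+b(\chi u,W\chi u)
 \leq2\eps\|W\chi u\|+\tfrac12\|W\chi u\|^2 ,
\]
and again $\|W\chi u\|\leq4\eps$. This proves the first assertion.

Put $x=e-z$ and $y=Wz$. As $Wy\in V_i\otimes\mathcal Q$, we have $a(x,Wy)=0$.
Therefore
\[
 \|We\|^2=\|Wx\|^2+\|y\|^2+2b(x,y).
\]
Whenever $|b(x,y)|\leq\beta\|y\|$, Young's inequality gives
$Z\leq\|We\|^2+2\beta^2$. By \eqref{eq:b1} we may take
$2\beta^2=32\theta^2\|Wx\|^2\leq Z/(2\mu)$, which implies \eqref{eq:Z1}.

If $\mathcal Q$ is spanned by one elementary tensor, then $z$ and $y$ are
elementary. From $\|z\|^2=a(e,z)$ we get $\|z\|\leq\Gamma(e)$, and so
$\Gamma(x)\leq2\Gamma(e)$. By \eqref{eq:b2} we may take
$\beta=30\theta\sqrt K\,\Gamma(e)$, which gives \eqref{eq:Z2}.
\end{proof}

\section{Numerical Approximation}\label{sec:num}

Both methods start from $u_0=0$ and produce sums $u_m$ of $m$ elementary
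tensors. We write
\[
 e_m=u-u_m,\qquad E_m=\|e_m\| .
\]
If $e_m=0$, all later iterates are set equal to $u$. The lower-dimensional
problems \eqref{eq:proj} are assumed to be solved exactly.

\subsection{Method A: The pure greedy iteration}

Step $m\geq1$ reads as follows.
\begin{itemize}
\item Choose an elementary tensor $z^0\neq0$ with
\begin{equation}\label{eq:start}
 a(e_{m-1},z^0)\geq\vartheta\,\gamma(e_{m-1})\,\|z^0\| .
\end{equation}
The guess \eqref{eq:guess} always qualifies.
\item Starting from $z^0$, perform ALS sweeps. A sweep consists of $d$
\emph{micro-steps}: for $i=1,\dots,d$ in turn, the factor $p_i$ is replaced by
the minimiser of $\|e_{m-1}-p_1\otimes\dots\otimes p_d\|$, the other factors
being fixed.
\item Stop after a sweep whose old factors $\hat p_i$ and new factors $p_i$
satisfy
\begin{equation}\label{eq:stop}
 |p_i-\hat p_i|\leq\frac1m|\hat p_i|,\qquad
 |A_i^{1/2}(p_i-\hat p_i)|\leq\frac1m|A_i^{1/2}\hat p_i|\qquad(2\leq i\leq d).
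\end{equation}
Set $z_m=p_1\otimes\dots\otimes p_d$ and $u_m=u_{m-1}+z_m$.
\end{itemize}
The \emph{exact greedy method}, in which $z_m$ is a best rank-one approximation
of $e_{m-1}$, is a special case with $\vartheta=1$. Indeed, such a tensor
satisfies \eqref{eq:start} because $\gamma\leq\Gamma$, and no micro-step
changes it.

\begin{lemma}\label{lem:ALS}
The criterion \eqref{eq:stop} is met after finitely many sweeps. Moreover,
$e_m\in D(L)$ and
\begin{equation}\label{eq:descent}
 E_{m-1}^2-E_m^2=\|z_m\|^2\geq\vartheta^2\gamma(e_{m-1})^2 .
\end{equation}
\end{lemma}

\begin{proof}
We argue by induction and let $0\neq e=e_{m-1}\in D(L)$. Each tensor $z$
produced by a micro-step is an $a$-orthogonal projection of $e$, so
$\|e-z\|^2=\|e\|^2-\|z\|^2$. The first one has
$\|z\|\geq\vartheta\gamma(e)>0$ by \eqref{eq:start}. The next tensor $z'$ is
the projection onto a space containing $z$. Hence
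$\|z'\|^2-\|z\|^2=\|z'-z\|^2$. This gives \eqref{eq:descent}, and it shows that
$\|z'-z\|\to0$ if the sweeps are continued indefinitely.

If $z$ and $z'$ differ in direction $i$, the two relative changes in
\eqref{eq:stop} equal $|z'-z|/|z|$ and $|A_i^{1/2}(z'-z)|/|A_i^{1/2}z|$. The
denominators stay away from zero, because $\|z\|^2=(Le,z)\leq|Le|\,|z|$ and
$A_i$ is positive definite. So \eqref{eq:stop} eventually holds. By
\eqref{eq:proj} all factors of $z_m$ lie in $D(A_i)$, whence $e_m\in D(L)$.
\end{proof}

The following lemma is the central estimate. It states that the first $\mu$
steps raise the multilinear rank of the error only to $N_\mu$, up to an error
$C\eps$, and it bounds what later steps can add.

\begin{lemma}\label{lem:conc}
Let $r$ be $\eps$-admissible. For all integers $\mu\geq1$ and $m\geq0$, the
error $e_m$ is $(N_\mu,\rho)$-concentrated with
\begin{equation}\label{eq:conc}
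 \rho^2=C\Bigl(\eps^2+\frac K\mu\sum_{j=\mu}^{m-1}\Gamma(e_j)^2\Bigr).
\end{equation}
The sum is empty for $m\leq\mu$.
\end{lemma}

\begin{proof}
Fix $i$, and let $W$ and $P$ be as in Section \ref{sec:weights}. In the last
sweep of step $m$, the $i$-th micro-step produces
\[
 z=p_1\otimes\dots\otimes p_i\otimes\hat p_{i+1}\otimes\dots\otimes\hat p_d .
\]
Lemma \ref{lem:proj} applies to $z$ and $e=e_{m-1}$.

The difference $W(z_m-z)$ is a sum of fewer than $2^d$ elementary tensors. Each
arises from $Wz$ by replacing at least one factor $\hat p_j$, $j>i$, with
$p_j-\hat p_j$. By \eqref{eq:elem} and \eqref{eq:stop}, each has energy norm at
most $\|Wz\|/m$. The Cauchy--Schwarz inequality gives
\[
 \|We_m\|^2\leq\Bigl(\|W(e_{m-1}-z)\|+\frac{2^d}m\|Wz\|\Bigr)^2
 \leq\Bigl(1+\frac{2\cdot4^d}{m^2}\Bigr)Z .
\]
We bound $Z$ by \eqref{eq:Z1} in the steps $1,\dots,\mu$ and by \eqref{eq:Z2}
in all later steps. The product $\prod_m(1+2\cdot4^d/m^2)$ converges,
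$(1+1/\mu)^\mu\leq3$, and $\|We_0\|\leq5\eps$. Hence $\|We_m\|^2$ is bounded by
an expression of the form \eqref{eq:conc}. It remains to use
$\|(I-P)e_m\|\leq\sqrt2\,\|We_m\|$.
\end{proof}

\begin{lemma}\label{lem:decay}
There is a constant $C_1$ with the following property. If $e_j$ is
$(N,\rho)$-concentrated for $m_0\leq j<M$, and $M-m_0\geq C_1K^2N^{d-1}$, then
\[
 E_M^2\leq C_1K(\rho^2+\eps^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gain} and \eqref{eq:descent},
$E_j^2\leq R(E_j^2-E_{j+1}^2)+\beta$ with $R=CKN^{d-1}\geq1$ and
$\beta=CK\rho^2$. Equivalently, $E_{j+1}^2-\beta\leq(1-1/R)(E_j^2-\beta)$.
Since $E_{m_0}\leq1$, we obtain $E_M^2\leq\beta+\exp(-(M-m_0)/R)$. The last
term is at most $\eps^2$ once $M-m_0\geq KR$.
\end{proof}

\begin{theorem}\label{thm:A}
Let $d\in\{2,3\}$. There are constants $C_0\in\mathbb N$ and $C$, depending
only on $\vartheta$, such that the following holds. Let $F\in L^2(\Omega)$,
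$0<\eps\leq1/2$ and $K=\lceil2\log_2(1/\eps)\rceil$. Let $r$ be
$\eps$-admissible, and put $\Lambda=C_0r^2K^8$. Then every run of Method A
satisfies
\[
 \|\nabla(u-u_m)\|_{L^2(\Omega)}\leq C\sqrt K\,\eps\,E_*
 \qquad\text{for all}\quad m\geq
 \begin{cases}
  \Lambda,&d=2,\\
  \Lambda^5\exp\bigl(2\sqrt{K\ln\Lambda}\,\bigr),&d=3.
 \end{cases}
\]
\end{theorem}

\begin{proof}
None of the constants $C$, $C_1$, $C_2$ below depends on $C_0$.

Let $d=2$. By Lemma \ref{lem:conc}, all $e_j$ with $j\leq\Lambda$ are
$(N_\Lambda,C\eps)$-concentrated. For large $C_0$ we have
$C_1K^2N_\Lambda\leq CrK^4\sqrt\Lambda\leq\Lambda$. The assertion follows from
Lemma \ref{lem:decay} with $m_0=0$ and $M=\Lambda$, since $E_m$ is
non-increasing.

Let $d=3$. Fix an integer $\mu\geq\Lambda$ and put $M=\Lambda\mu$. We apply
Lemma \ref{lem:conc} twice.

\emph{Step 1.} With $M$ in place of $\mu$, that lemma shows that all $e_j$ with
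$j\leq M$ are $(N_M,C\eps)$-concentrated. By \eqref{eq:descent},
$\sum_{j\geq\mu}\gamma(e_j)^2\leq\vartheta^{-2}E_\mu^2$. Therefore
\eqref{eq:Gamma} gives
\[
 \sum_{j=\mu}^{M-1}\Gamma(e_j)^2
 \leq C\Bigl(N_ME_\mu^2+\frac{M\eps^2}{N_M}\Bigr)
 \leq C\sqrt M\Bigl(rK^2E_\mu^2+\frac{\eps^2}{K^2}\Bigr).
\]

\emph{Step 2.} We insert this into \eqref{eq:conc} and use
$\sqrt M/\mu=\sqrt{\Lambda/\mu}\leq1$. It follows that all $e_j$ with $j\leq M$
are $(N_\mu,\rho)$-concentrated with
\[
 \rho^2=C\bigl(\eps^2+rK^3\sqrt{\Lambda/\mu}\;E_\mu^2\bigr).
\]
For large $C_0$ we have $C_1K^2N_\mu^2\leq Cr^2K^6\mu\leq M-\mu$. Lemma
\ref{lem:decay} with $m_0=\mu$ yields
\[
 E_M^2\leq C_2K\eps^2+C_2rK^4\sqrt{\Lambda/\mu}\;E_\mu^2 .
\]
We also require $C_0\geq\max\{2,C_2^2\}$. Then $C_2rK^4\leq\sqrt\Lambda$, and
\begin{equation}\label{eq:rec}
 E_{\Lambda\mu}^2\leq\frac{\Lambda}{\sqrt\mu}\,E_\mu^2+C_2K\eps^2
 \qquad\text{for all }\mu\geq\Lambda .
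\end{equation}

\emph{Step 3.} For $\mu_l=\Lambda^{4+l}$, $l\geq0$, the factor in
\eqref{eq:rec} equals $\Lambda^{-1-l/2}\leq1/2$. Starting from
$E_{\mu_0}\leq1$, induction gives
\[
 E_{\mu_l}^2\leq\Lambda^{-l^2/4}+2C_2K\eps^2 .
\]
Take $l=\lceil2\sqrt{K/\ln\Lambda}\,\rceil$. Then
$\Lambda^{-l^2/4}\leq\exp(-K)\leq\eps^2$ and
$\mu_l\leq\Lambda^5\exp(2\sqrt{K\ln\Lambda})$. The monotonicity of $E_m$
completes the proof.
\end{proof}

Let $\sigma_m$ be the infimum of $\|u-w\|$ over all sums $w$ of $m$ elementary
tensors. A sequence decays \emph{superalgebraically} if it is $O(m^{-\alpha})$
for every $\alpha>0$.

\begin{corollary}\label{cor:A}
Let $d\in\{2,3\}$ and consider any run of Method A.
\begin{itemize}
\item[(a)] If $F$ is a sum of $r$ products of $L^2$ functions, then
\eqref{eq:intro} holds with constants depending only on $r$ and $\vartheta$.
\item[(b)] For any $F\in L^2(\Omega)$, the error $E_m$ decays
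superalgebraically if and only if $\sigma_m$ does.
\item[(c)] If $F$ extends to a $C^\infty$ function on a neighbourhood of
$\overline\Omega$, then $E_m$ decays superalgebraically.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Here constants may depend on $r$. For an integer $K\geq2$ and
$\eps=2^{-K/2}$, the threshold in Theorem \ref{thm:A} is at most
$\exp(C\sqrt{K\ln K})$. This does not exceed $m$ for
$K=\lfloor c(\ln m)^2/\ln\ln m\rfloor$, if $c$ is small and $m$ is large. Then
$E_m\leq C\sqrt K\,2^{-K/2}$. The remaining values of $m$ are covered by
$E_m\leq1$.

(b) One direction follows from $\sigma_m\leq E_m$. If $\sigma_m$ decays
superalgebraically, the smallest $\eps$-admissible $r$ satisfies $\ln r=o(K)$
as $\eps\to0$. So $\ln\Lambda=o(K)$, and the threshold is $\exp(o(K))$. Given
$\alpha$, we may therefore apply the theorem with $\eps=m^{-\alpha-1}$ for all
large $m$.

(c) Multiply the extension by a cut-off function and expand it in a Fourier
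series on a box containing its support. The partial sums show, by the second
alternative in \eqref{eq:adm}, that again $\ln r=o(K)$. We conclude as in (b).
\end{proof}

For $d\geq4$ the number $N_\mu^{d-1}$ in Lemma \ref{lem:decay} exceeds $\mu$ by
a power of $\mu$. The argument then gives only an algebraic rate.

\begin{theorem}\label{thm:four}
Let $d\geq4$ and let $F$ be a finite sum of products of $L^2$ functions. Then
the exact greedy method satisfies $E_m=O(m^{-\alpha})$ for every
$\alpha<1/(d-3)$.
\end{theorem}

\begin{proof}
Let $r$ be the number of products. Here $\Gamma(e_j)^2=E_j^2-E_{j+1}^2$, so the
sum in \eqref{eq:conc} is at most $E_\mu^2$. Lemma \ref{lem:decay} gives
\[
 E_M^2\leq CK\eps^2+CK^2E_\mu^2/\mu\qquad\text{for }
 M\geq Cr^{d-1}K^{2d}\mu^{(d-1)/2}.
\]
Take $\mu\geq2$ and $\eps=\mu^{-2}$, so that $K=O(\ln\mu)$. If
$E_m=O(m^{-\alpha})$ for some $\alpha\in[0,1]$, it follows that
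$E_m=O(m^{-\alpha'})$ for every $\alpha'<(2\alpha+1)/(d-1)$. We iterate from
$\alpha=0$. The map $\alpha\mapsto(2\alpha+1)/(d-1)$ is an increasing
contraction with fixed point $1/(d-3)\leq1$, which proves the claim.
\end{proof}

\subsection{Method B: The greedy iteration with one update sweep}

Step $m\geq1$ now has two parts.
\begin{itemize}
\item Choose $z^0$ as in \eqref{eq:start}, apply one or more micro-steps, and
add the resulting tensor to $u_{m-1}$. The criterion \eqref{eq:stop} is not
needed.
\item For $i=1,\dots,d$ in turn, minimise the energy error over the $i$-th
factors of all $m$ terms simultaneously. The result is $u_m$.
\end{itemize}
The $i$-th update computes the $a$-orthogonal projection of $u$ onto
$V_i\otimes\mathcal Q$, where $\mathcal Q$ is spanned by the $m$ products of
the remaining factors. By \eqref{eq:proj} the new factors can be taken in
$D(A_i)$. If they are not unique, any such choice is allowed. Thus
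$e_m\in D(L)$. The updates do not increase the error, so the proof of Lemma
\ref{lem:ALS} shows that
\begin{equation}\label{eq:descentB}
 E_{m-1}^2-E_m^2\geq\vartheta^2\gamma(e_{m-1})^2 .
\end{equation}
Each update projects $u$ itself, and so the weighted norms no longer accumulate
from step to step.

\begin{theorem}\label{thm:B}
Let $d\geq2$, $F\in L^2(\Omega)$ and $0<\eps\leq1/2$, and let $r$ be
$\eps$-admissible. Then every run of Method B satisfies
\[
 E_m\leq C\sqrt K\,\eps\,E_*\qquad\text{for all }m\geq Cr^{d-1}K^{2d}.
\]
In particular, if $F$ is a sum of $r$ products of $L^2$ functions, then
\[
 E_m\leq C\exp\bigl(-c\,(m/r^{d-1})^{1/(2d)}\bigr)E_*\qquad(m\geq0).
\]
The constants depend only on $d$ and $\vartheta$.
\end{theorem}

\begin{proof}
Let $x_i$ be the error after the $i$-th update of step $m\geq1$, so that
$x_d=e_m$. Take $W$ and $P$ from Section \ref{sec:weights} for the direction
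$i$ and $\mu=1$. Lemma \ref{lem:proj} with $e=u$, together with
\eqref{eq:stable}, gives
\[
 \|(I-P)x_i\|\leq\sqrt2\,\|Wx_i\|\leq2\|Wu\|\leq10\eps .
\]
Each update projects onto a space containing the current approximation. Hence
$\|x_l-x_{l+1}\|^2=\|x_l\|^2-\|x_{l+1}\|^2$, and
$\|e_m-x_i\|^2\leq d\,(E_{m-1}^2-E_m^2)$. By \eqref{eq:stable}, $e_m$ is
therefore $(N_1,\rho)$-concentrated with
\[
 \rho^2=C(\eps^2+E_{m-1}^2-E_m^2).
\]
We combine \eqref{eq:gain} with \eqref{eq:descentB} for step $m+1$ and obtain
\[
 E_{m+1}^2\leq E_m^2\leq R\,(E_{m-1}^2-E_{m+1}^2)+\beta,\qquad
 R=Cr^{d-1}K^{2d-1},\quad\beta=CK\eps^2 .
\]
Thus $(1+R)(E_{m+1}^2-\beta)\leq R\,(E_{m-1}^2-\beta)$, and so
$E_{2l}^2\leq\beta+\exp(-l/(1+R))$. The choice $l\geq(1+R)K$ proves the first
assertion.

For the second, let $K$ be the largest integer with $Cr^{d-1}K^{2d}\leq m$. If
$K\geq2$, apply the first assertion with $\eps=2^{-K/2}$. Otherwise use
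$E_m\leq1$.
\end{proof}

\section{Conclusion}\label{sec:con}

On products of two or three domains and for $L^2$ data, the pure greedy method
converges superalgebraically whenever any sequence of $m$-term approximations
does. For separable data the bound is uniform in the length of the domain and
in the mesh size. The starting condition \eqref{eq:start} and the stopping
criterion \eqref{eq:stop} give this guarantee without solving a global rank-one
problem. With one update sweep per enrichment, separable data require only a
polylogarithmic number of terms in $1/\eps$, for any fixed number of factors.

The results are asymptotic. The constants are large, and we do not claim that
the rates are sharp; in particular, the two-factor case has not been optimised.
The implementation in \cite{CHSV} starts each inner iteration from the previous
term. That guess need not satisfy \eqref{eq:start}, so the theorems cover such
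a start only if it is replaced by \eqref{eq:guess} whenever the test fails.

Two questions about the pure method with separable data remain open: whether it
converges like $\exp(-m^c)$ for three factors, and whether it converges
superalgebraically for four or more. Both would follow if the dimension
$N_\mu$ in Lemma \ref{lem:conc} could be reduced to $CrK^C\mu^\delta$ for some
$\delta<1/(d-1)$.

\end{document}
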